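\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cnd}{Condition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ex}{E}

\begin{document}
\title{For Merton-type jumps, decompounding under Gaussian noise is
polynomially harder than deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe $n$ unit increments of the sum of a compound Poisson process and a
standard Brownian motion. The jump density $f$ lies in a nonparametric class
around Merton's model, defined by $|\phi_f(t+is)|\le Le^{-at^2/2+bs^2/2}$ with
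known $0<a<b$ and $L>1$. We prove that the minimax mean square error for $f(x)$
equals $n^{-\theta}\exp\{-(D+o(1))\sqrt{\log n\log\log n}\}$, where $\theta$ and
$D$ are explicit and do not depend on the intensity. On the same class, ordinary
deconvolution can be carried out with a strictly larger exponent. The formula is
unchanged if the intensity, the drift and the Brownian variance are unknown, with
the first two in compact intervals and the variance at most one. It then also
gives the minimax risk for each of these three parameters.
\end{abstract}

\section{Introduction}

Consider a L\'evy process made up of a drift $\gamma$, a Brownian motion with
variance $\sigma^2$, and an independent compound Poisson process with intensity
$\lambda$ and jump density $f$. Its increments $X_1,\ldots,X_n$ over unit time
intervals are i.i.d., with characteristic function $\phi_X=e^{\Psi}$, where
\begin{equation}\label{psi}
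\Psi(z)=i\gamma z-\tfrac12\sigma^2z^2+\lambda(\phi_f(z)-1)
\end{equation}
and $\phi_f$ is the characteristic function of $f$. Estimation of $f$ when
$\gamma=0$, $\sigma=1$ and $\lambda$ is known was called decompounding under
Gaussian noise by \citet{g07}. He proved asymptotic normality of a sinc kernel
estimator at a fixed point and bounded its bias. He also pointed out the link with
the model of \citet{merton}, in which $f$ is normal, and observed that his rates
resemble those of ordinary and atomic deconvolution. We ask how far these rates
can be improved near Merton's model, and whether the resemblance to deconvolution
persists there.

Earlier results suggest that compounding has no effect on rates. For the problem
without noise see \citet{bg}, \citet{egs07}, \citet{coca} and \citet{bmp}. With
Gaussian noise and finite smoothness, the rates in \citet{g09} and \citet{nr} are
logarithmic, like those for ordinary deconvolution in \citet{fan} and for atomic
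deconvolution in \citet{ges11}.

Polynomial rates become possible when $\phi_f(t)=O(e^{-at^2/2})$. Up to powers of
$h$, a spectral cut-off at $1/h$ then has variance $e^{1/h^2}/n$ and squared bias
$e^{-a/h^2}$. The balance is $n^{-a/(1+a)}$ up to logarithms; for deconvolution see
\citet{pv} and \citet{lacour}. The sharp lower bounds of \citet{bt} concern targets
that are less smooth than the noise and do not cover this case. \citet{sacko}
recovers the classical deconvolution rates with a Hermite series estimator, and
\citet{ks} give polynomial upper and lower bounds for deconvolution of normal
mixtures. These papers do not involve compounding. We know of no earlier class on
which decompounding under Gaussian noise has been shown to have a worse exponent
than deconvolution.

We exhibit such a class and find the first two terms of the logarithm of the
minimax risk on it. The second term, of order $\sqrt{\log n\log\log n}$, comes from
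the tail of a Poisson sum of normal variables. We also treat unknown $\lambda$, a
case set aside in \citet{g07}. In fact we treat the whole triplet, for which
\citet{g09} obtained logarithmic upper bounds under finite smoothness.

Several of our tools are classical. The reduction to a modulus of continuity is in
the spirit of \citet{dl}, and the estimator is a minimum distance fit to the
empirical characteristic function, as in \citet{nr}, although we fit at complex
arguments. A Gaussian transform of the kind introduced by \citet{bargmann} turns
the modulus into an extremal problem on an annulus. We solve that problem by a
weighted form of Hadamard's three circles argument.

We work under the following conditions, in which all the bounds are fixed and
known.

\begin{cnd}\label{cf}
Let $0<a<b$ and $L>1$. The density $f$ belongs to the class $\mathcal F$ of
probability densities whose characteristic function is entire and satisfies
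\[
|\phi_f(t+is)|\le Le^{-at^2/2+bs^2/2},\qquad t,s\in\mathbb R.
\]
\end{cnd}

\begin{cnd}\label{cp}
Let $\Gamma>0$ and $0<\lambda_-<\lambda_+$. The remaining parameters satisfy
$|\gamma|\le\Gamma$, $0\le\sigma^2\le1$ and $\lambda_-\le\lambda\le\lambda_+$.
\end{cnd}

Condition \ref{cf} is a bound of Gelfand--Shilov type. The class $\mathcal F$
contains the $\mathcal N(0,b)$ density, the $\mathcal N(m,v)$ densities with
$a\le v<b$ and $m^2\le2(b-v)\log L$, and all mixtures of these. It also contains
the convolution of $\mathcal N(0,a)$ with any law whose moment generating function
is at most $Le^{(b-a)s^2/2}$. We call its members Merton-type densities.

Section \ref{results} states the results and Section \ref{example} evaluates them
in an example. The proofs are given in Section \ref{proofs}.

\section{Main results}\label{results}

Put
\[
A=1+a,\quad B=1+b,\quad \ell=\sqrt{AB},\quad u=\sqrt{A/B},\quad \tau=\artanh u,
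\]
and define
\begin{align}
\theta&=1-\frac{\artanh(1/\ell)}{\artanh u},\label{theta}\\
D&=\frac4\pi\sqrt{\frac{\ell}{b\tau}}\;\sum_{j=1}^\infty\frac1{4j^2-1}
\left(\theta-\frac{\sinh(2j\theta\tau)}{\sinh(2j\tau)}\right).\label{D}
\end{align}
Since $1/\ell=u/A$ and $\artanh$ is strictly convex on $[0,1)$, we have
\[
\frac a{1+a}<\theta<1.
\]
Strict convexity of $\sinh$ on $[0,\infty)$ gives $D>0$. Infima below are over all
estimators based on $X_1,\ldots,X_n$.

\begin{thm}\label{known}
Let $\gamma=0$ and $\sigma=1$, let $\lambda>0$ be known, and assume Condition
\ref{cf}. For every fixed $x\in\mathbb R$, as $n\to\infty$,
\begin{equation}\label{main}
\inf_{\hat f_n}\sup_{f\in\mathcal F}\ex[(\hat f_n(x)-f(x))^2]
=n^{-\theta}\exp\left\{-(D+o(1))\sqrt{\log n\log\log n}\right\}.
\end{equation}
\end{thm}

\begin{rem}
The cut-off exponent $a/(1+a)$ can therefore be raised to $\theta$ and no further.
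We have $\theta\to a/(1+a)$ as $b\to\infty$, and $\theta\to1$ as $b\downarrow a$.
The lower bound is local at Merton's model. It uses only the $\mathcal N(0,b)$
density and an alternative whose ratio to that density tends to one uniformly on
$\mathbb R$.
\end{rem}

Let $\mathcal P$ be the set of $P=(\gamma,\sigma^2,\lambda,f)$ that satisfy
Conditions \ref{cf} and \ref{cp}.

\begin{thm}\label{unknown}
Let $T(P)$ be any one of $f(x)$, $\lambda$, $\gamma$ and $\sigma^2$, where $x$ is
fixed. Then
\[
\inf_{\hat T_n}\sup_{P\in\mathcal P}\ex[(\hat T_n-T(P))^2]
=n^{-\theta}\exp\left\{-(D+o(1))\sqrt{\log n\log\log n}\right\}.
\]
The same holds if those of $\gamma,\sigma^2,\lambda$ that are not being estimated
are known and equal to $0,1,\lambda_+$, respectively.
\end{thm}

Thus knowledge of the intensity affects neither term of the expansion. The next
result shows that compounding affects even the first. Put
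\[
\mu=\frac{aB}{bA},\qquad u_1=\sqrt{\frac A{2B-A}},\qquad
\theta_1=\frac{\artanh(\mu u_1)}{\artanh u_1}.
\]

\begin{prop}\label{deconv}
Suppose instead that $X_1,\ldots,X_n$ are i.i.d.\ copies of $JW+Z$, where $J,W,Z$
are independent, $W$ has density $f\in\mathcal F$, $Z$ is standard normal, and $J$
is Bernoulli with known mean $p\in(0,1]$. For every fixed $x$ there is an estimator
such that
\[
\sup_{f\in\mathcal F}\ex[(\tilde f_n(x)-f(x))^2]=O(n^{-\theta_1}).
\]
Moreover, $\theta_1>\theta$ for all $0<a<b$.
\end{prop}

\begin{rem}
The case $p=1$ is ordinary deconvolution and $p<1$ is atomic deconvolution. For
every fixed $\lambda>0$, however small, the minimax risk \eqref{main} exceeds
theirs by a factor of at least $n^{\theta_1-\theta-o(1)}$.

The proofs show where the difference arises. The variance of the empirical
characteristic function at $t+is$ is governed by $\ex[e^{-2sX_1}]/n$. With at most
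one jump this is small for $|s|$ up to order $\sqrt{\log n}$. With a Poisson number
of normal jumps it grows doubly exponentially, and only $|s|$ of order
$\sqrt{\log\log n}$ can be used. This narrow strip is too small to change the
exponent, but it produces the term involving $D$.
\end{rem}

\begin{rem}
Our estimators use the bounds in Conditions \ref{cf} and \ref{cp}. We do not
address adaptation to these bounds, or computation of the minimum distance
estimator.
\end{rem}

\section{Numerical example}\label{example}

The simulation in \citet{g07} has standard normal jumps. This density is the centre
of our lower bound when $b=1$. Take $a=1/2$. Then $\ell=\sqrt3$, $u=\sqrt3/2$,
$\tau=\log(2+\sqrt3)$ and $\artanh(1/\ell)=\tau/2$, which gives the following
exponents for the mean square error.
\begin{center}
\begin{tabular}{ll}
\hline
spectral cut-off balance & $a/(1+a)=1/3$\\
decompounding under Gaussian noise, minimax & $\theta=1/2$\\
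ordinary or atomic deconvolution, attainable & $\theta_1\approx0.554$\\
\hline
\end{tabular}
\end{center}
Here $D\approx0.235$. The comparison is an asymptotic one. In this example
$(\theta_1-\theta)\log n$ overtakes $D\sqrt{\log n\log\log n}$ only near
$\log n=85$, so the expansion does not rank the two problems at practical sample
sizes.

\section{Proofs}\label{proofs}

Since $\lambda_+$ is arbitrary, Theorem \ref{known} is contained in the last
assertion of Theorem \ref{unknown}. It suffices to prove the upper bound over
$\mathcal P$, and the lower bound with the other scalar parameters known.

We write $z=t+is$ throughout and denote by $g_v$ the $\mathcal N(0,v)$ density,
extended to $\mathbb C$. Positive constants $c,C$ may change from line to line. They
do not depend on $n$, on $P\in\mathcal P$, or on the large real parameter $K$ used
below. Set
\[
y=\sqrt{\frac{\log K}{4b}},\qquad R=\sqrt{2\ell K},\qquad \Lambda=yR.
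\]
Then $\sqrt K=o(\Lambda)$ and $\Lambda=o(K)$, so factors $e^{O(\sqrt K)}$ will be
negligible. Let
\[
r=e^{-\tau}=\sqrt{\frac{1-u}{1+u}},\qquad
\rho=r^{1-\theta}=\sqrt{\frac{\ell-1}{\ell+1}}.
\]
On the annulus $r\le|\zeta|\le1$ define
\begin{equation}\label{U}
\begin{split}
U(\zeta)&=\alpha\log(|\zeta|/r)+\re V_\infty(\zeta),\qquad \alpha=\frac2{\pi\tau},\\
V_\infty(\zeta)&=-\frac4\pi\sum_{j=1}^\infty
\frac{(\zeta/r)^{2j}-(r/\zeta)^{2j}}{(4j^2-1)(r^{-2j}-r^{2j})}.
\end{split}
\end{equation}
The series converges uniformly. The function $U$ is even and continuous, is harmonic
in the interior, and vanishes on $|\zeta|=r$. By the Fourier series of $|\sin|$ it
equals $|\im\zeta|$ on $|\zeta|=1$. In particular $U\ge0$. As
$\sum_j(4j^2-1)^{-1}=1/2$, we have $D=U(\rho)\sqrt{\ell/(b\tau)}$. Hence
\begin{equation}\label{convert}
2U(\rho)\Lambda\sim D\sqrt{\log n\log\log n}
\qquad\text{if }K\sim\frac{\log n}{2\tau}.
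\end{equation}

We also need some facts on Gaussian smoothing. Let $\kappa=1/(1+k)$ with $k>0$. Let
$\phi$ be entire with $\phi(\xi+i\eta)=O((1+\xi^2)e^{\xi^2/2})$, locally uniformly
in $\eta$. By Cauchy's theorem, the entire function
\[
\phi^\kappa(z)=\int_{-\infty}^\infty\phi(\xi+i\eta)\,g_\kappa(z-\xi-i\eta)\,d\xi
\]
does not depend on $\eta$. Therefore, for every real $\eta$,
\begin{equation}\label{smooth}
|\phi^\kappa(z)|\le e^{(s-\eta)^2/(2\kappa)}
\int|\phi(\xi+i\eta)|\,g_\kappa(t-\xi)\,d\xi.
\end{equation}
With the notation $v_\kappa=v/(1+v\kappa)$,
\begin{equation}\label{gauss}
\int e^{-v\xi^2/2}g_\kappa(t-\xi)\,d\xi=\frac{e^{-v_\kappa t^2/2}}{\sqrt{1+v\kappa}},
\qquad
\min_\eta\Big(v\eta^2+\frac{(s-\eta)^2}\kappa\Big)=v_\kappa s^2,
\end{equation}
for $v\ge-1$ and $v>0$, respectively. We shall use the identity
\begin{equation}\label{m}
m(v):=v_\kappa+\frac1{1-\kappa}=\frac{(k+1)^2}{k}\,\frac{1+v}{k+1+v}.
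\end{equation}
Finally, if $\phi$ is integrable on $\mathbb R$, then
\begin{equation}\label{invert}
\int e^{-itx}\phi(t)\,dt=e^{\kappa x^2/2}\int e^{-itx}\phi^\kappa(t)\,dt.
\end{equation}

The upper bound rests on the following stability estimate.

\begin{lem}\label{stab}
Fix $x$. Let $\phi$ be entire, let $Q$ be a polynomial of degree at most two, and
suppose that
\begin{align*}
|\phi(z)|&\le e^{-at^2/2+bs^2/2}&&\text{for all }z,\\
|\phi(z)+Q(z)|&\le r^K(1+t^2)e^{t^2/2}&&\text{for }|s|\le y.
\end{align*}
Then $\int e^{-itx}\phi(t)dt$ and the coefficients of $Q$ are bounded in modulus by
$r^{\theta K}e^{-U(\rho)\Lambda+o(\Lambda)}$ as $K\to\infty$, uniformly in $\phi$
and $Q$.
\end{lem}

\begin{proof}
Take $k=\ell$, and put $S=(\ell+1)^2/(2\ell)$ and $\omega=\rho^2S$. From \eqref{m},
$A=u\ell$ and $B=\ell/u$ we get $m(a)=S(1-r^2)$ and $m(b)=S(1+r^2)$. Thus
\begin{equation}\label{ids}
\frac1{1-\kappa}=S-\omega,\quad\frac1\kappa=S+\omega,\quad
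a_\kappa=\omega-r^2S,\quad b_\kappa=\omega+r^2S.
\end{equation}
Let $H=\phi^\kappa$ and note that $Q^\kappa=Q+\kappa Q''/2$. Apply \eqref{smooth} to
$\phi$ with the optimal $\eta$, and to $\phi+Q$ with $\eta=\pm y$. This gives
\begin{align}
|H(z)|&\le e^{-a_\kappa t^2/2+b_\kappa s^2/2},\label{H1}\\
|H(z)+Q^\kappa(z)|&\le Cr^K(1+t^2)
\exp\Big(\frac{t^2}{2(1-\kappa)}+\frac{(|s|-y)^2}{2\kappa}\Big).\label{H2}
\end{align}
Three differentiations remove $Q^\kappa$. Put $F(z)=H'''(z)e^{\omega z^2/2}$. By
Cauchy's estimate on discs of radius one and by \eqref{ids},
\begin{align}
|F(z)|&\le C\exp\big(r^2S|z|^2/2+C|z|\big),\label{F1}\\
|F(z)|&\le Cr^K\exp\big(S|z|^2/2-y|s|/\kappa+C|z|+Cy^2\big).\label{F2}
\end{align}
The choice $k=\ell$ is what makes both quadratic forms radial.

Let $z_0=\sqrt{K/S}=\kappa R$. For $r\le|\zeta|\le1$ we claim that
\begin{equation}\label{three}
\log|F(z_0/\zeta)|\le\frac K2+K\log\frac r{|\zeta|}-\Lambda U(\zeta)+C\sqrt K.
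\end{equation}
On $|\zeta|=r$ this follows from \eqref{F1}, and on $|\zeta|=1$ from \eqref{F2}. The
left side is subharmonic and the right side is harmonic, so the maximum principle
proves the claim.

For real $t$ put $v=\rho|t|/z_0$, so that $\omega t^2=Kv^2$. Let
\[
\psi(v)=\tfrac12+\log v-\tfrac12v^2\le-\tfrac12(v-1)^2.
\]
Since $r/\rho=r^\theta$, inequality \eqref{three} gives
\[
|H'''(t)|\le r^{\theta K}\exp\big(K\psi(v)-\Lambda U(\rho/v)+C\sqrt K\big),
\qquad z_0\le|t|\le z_0/r.
\]
Because $U$ is continuous and nonnegative and $\Lambda=o(K)$, this is at most
$r^{\theta K}e^{-U(\rho)\Lambda+o(\Lambda)}$ throughout that range. The other two
ranges contribute exponentially less. Indeed, \eqref{F2} and \eqref{F1} give
\begin{align*}
\sup_{|t|\le z_0}|H'''(t)|&\le r^Ke^{K(1-\rho^2)/2+C\sqrt K}
=r^{\theta K}e^{K\psi(\rho)+C\sqrt K},\\
\int_{|t|\ge z_0/r}|t|^3|H'''(t)|\,dt&\le e^{-K(\rho^2/r^2-1)/2+C\sqrt K}
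=r^{\theta K}e^{K\psi(\rho/r)+C\sqrt K},
\end{align*}
and both $\psi(\rho)$ and $\psi(\rho/r)$ are negative.

By \eqref{H1} and Cauchy's estimate, $H$, $H'$ and $H''$ vanish at $\pm\infty$.
Taylor's formula from infinity gives
$|H(t)|\le\frac12\int_{|\xi|\ge|t|}\xi^2|H'''(\xi)|d\xi$. Consequently
\[
\sup_{t\in\mathbb R}|H(t)|+\int|H(t)|\,dt
\le r^{\theta K}e^{-U(\rho)\Lambda+o(\Lambda)}.
\]
The bound on $\int e^{-itx}\phi(t)dt$ follows from \eqref{invert}. By \eqref{H2},
$|Q^\kappa(t)|\le|H(t)|+Cr^Ke^{Cy^2}$ at $t=-1,0,1$. This bounds the coefficients of
$Q^\kappa$, and hence those of $Q$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{unknown}]
Let $K=(\log n)/(2\tau)$, so that $r^K=n^{-1/2}$. Write $\Psi_P$ for the function
\eqref{psi}, and let $\phi_{emp}(z)=n^{-1}\sum_je^{izX_j}$. Denote by $\|\cdot\|$
the supremum norm on the rectangle
\[
\Pi=\{z:|t|\le\sqrt{\log n},\ |s|\le y\}.
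\]
Choose a sequence in $\mathcal P$ whose characteristic functions are dense in
$\{e^{\Psi_P}:P\in\mathcal P\}$ for this norm. Let $\hat P$ be its first member with
\[
\|e^{\Psi_{\hat P}}-\phi_{emp}\|
\le\inf_{P'\in\mathcal P}\|e^{\Psi_{P'}}-\phi_{emp}\|+n^{-1/2},
\]
and set $\hat T_n=T(\hat P)$. If $P$ is the true parameter, then
\[
\|e^{\Psi_{\hat P}}-e^{\Psi_P}\|\le e_n:=2\|\phi_{emp}-e^{\Psi_P}\|+n^{-1/2}.
\]

For $|s|\le y+1/y$ we have $e^{2bs^2}\le C\sqrt K$, and so
\[
n\ex[|\phi_{emp}(z)-e^{\Psi_P(z)}|^2]\le\ex[e^{-2sX_1}]
\le\exp\big(2\Gamma|s|+2s^2+\lambda_+Le^{2bs^2}\big)\le e^{C\sqrt K}.
\]
By the sub-mean value inequality on discs of radius $1/y$, the quantity
$\|\phi_{emp}-e^{\Psi_P}\|^2$ is at most $y^2/\pi$ times the area integral of
$|\phi_{emp}-e^{\Psi_P}|^2$ over the $1/y$-neighbourhood of $\Pi$. It follows that
\begin{equation}\label{en}
n\ex[e_n^2]\le e^{C\sqrt K}.
\end{equation}

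We now pass to logarithms. Let $\Delta=\Psi_{\hat P}-\Psi_P$. In the strip
$|s|\le y$ we have $|\phi_f|\le LK^{1/8}$ for all $f\in\mathcal F$. For large $K$ and
all $P'\in\mathcal P$, therefore,
\[
\re\Psi_{P'}(z)\ge-t^2/2-\sqrt K,\qquad|\Psi_{P'}(z)|\le t^2+\sqrt K
\]
in this strip. Consider the part of the strip where $e_ne^{\sqrt K+t^2/2}\le1/2$. If
it is not empty, it is a convex subset of $\Pi$ containing $0$, and on it
\[
|e^{\Delta(z)}-1|\le e_ne^{\sqrt K+t^2/2}\le1/2.
\]
Since $\Delta(0)=0$, the function $\Delta$ is there the principal logarithm of
$e^\Delta$, so that $|\Delta|\le2e_ne^{\sqrt K+t^2/2}$. On the rest of the strip,
\[
|\Delta(z)|\le2(t^2+\sqrt K)\le4(t^2+\sqrt K)\,e_ne^{\sqrt K+t^2/2}.
\]
Hence $|\Delta(z)|\le e_ne^{2\sqrt K}(1+t^2)e^{t^2/2}$ in the whole strip.

Now $\Delta$ is the sum of $\hat\lambda\phi_{\hat f}-\lambda\phi_f$ and the
polynomial
\[
-(\hat\lambda-\lambda)+i(\hat\gamma-\gamma)z-\tfrac12(\hat\sigma^2-\sigma^2)z^2.
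\]
After division by $\Omega=2\lambda_+L+\sqrt n\,e_ne^{2\sqrt K}$, these two terms
satisfy the assumptions of Lemma \ref{stab}. The errors in $\lambda$, $\gamma$,
$\sigma^2$ and $\lambda f(x)$ are thus at most
$\Omega n^{-\theta/2}e^{-U(\rho)\Lambda+o(\Lambda)}$. The same holds for $f(x)$,
because $\mathcal F$ is uniformly bounded and $\hat\lambda\ge\lambda_-$. Square, take
expectations, and use \eqref{en} and \eqref{convert}.
\end{proof}

For the lower bound we construct a function for which Lemma \ref{stab} is nearly
sharp. Define
\[
M(z)=\exp\Big(\frac{t^2}2-\frac{(|t|-R)_+^2}2+\frac{\ell s^2}2+R(|s|-y)_+\Big).
\]
This function is nondecreasing in $|t|$ and in $|s|$. From now on constants may also
depend on a fixed number $\delta>0$.

\begin{lem}\label{extremal}
Fix $\delta>0$ and let $x_K=\pi(\ell-1)/(2\rho R)$. There is a real constant
$c_\delta$ such that the following holds with $\varepsilon=r^Ke^{c_\delta\Lambda}$.
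For all large $K$ there is an odd entire function $\Phi$, real on $\mathbb R$, with
\begin{align}
|\Phi(z)|&\le e^{\delta\Lambda}
\exp\big(-at^2/2+bs^2/2-c(|z|-C\sqrt K)_+^2\big),\label{P1}\\
|\Phi(z)|&\le C\varepsilon e^{\delta\Lambda}M(z)\label{P2}
\end{align}
for all $z$. Moreover, the numbers $I=\int_0^\infty\Phi(t)dt$ and
$I'=\int_0^\infty\sin(tx_K)\Phi(t)dt$ satisfy
\begin{equation}\label{P3}
\varepsilon^\theta e^{-(U(\rho)+2\delta)\Lambda}\le I,\,I'
\le\varepsilon^\theta e^{\delta\Lambda}.
\end{equation}
\end{lem}

\begin{proof}
Let $V$ be a partial sum of the series in \eqref{U} with $|V-V_\infty|\le\delta$ on
the annulus. It is an even Laurent polynomial with real coefficients and does not
depend on $K$. Choose an odd integer $N$ with
\begin{equation}\label{N}
|N+\Lambda\rho V'(\rho)-K|\le1,
\end{equation}
and put $G(\zeta)=(r/\zeta)^Ne^{-\Lambda V(\zeta)}$. On the annulus,
$\log|G(\zeta)|$ is within $\delta\Lambda$ of
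\[
-(N-\alpha\Lambda)\log(|\zeta|/r)-\Lambda U(\zeta).
\]
Take $c_\delta=\tau(\rho V'(\rho)+\alpha)$. Then
$r^{N-\alpha\Lambda}/\varepsilon\in[r,1/r]$, and so
\begin{gather}
|G(\zeta)|\le e^{\delta\Lambda}\quad(|\zeta|=r),\qquad
|G(\zeta)|\le C\varepsilon e^{\delta\Lambda-\Lambda|\im\zeta|}\quad(|\zeta|=1),
\label{G1}\\
c\,\varepsilon^\theta e^{-(U(\rho)+\delta)\Lambda}\le G(\rho)
\le C\varepsilon^\theta e^{\delta\Lambda}.\label{G2}
\end{gather}
Define
\[
\Phi(z)=\frac{e^{-K/2}}{2\pi i}\oint e^{E(z,w)}G(w/R)\frac{dw}w,\qquad
E(z,w)=-\frac{\ell-1}2z^2+zw-\frac{w^2}{4\ell}.
\]
The integral may be taken over any circle centred at the origin. The function $\Phi$
is entire and real on $\mathbb R$, and it is odd because $G$ is odd. We use a
different circle for each of the three assertions.

Write $w=\xi+i\eta$ and recall that $A<\ell<B$. We have
\[
\frac1{2(\ell-A)}-\frac1{4\ell}=\frac1{2(B-\ell)}+\frac1{4\ell}=\frac1{4\ell r^2}.
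\]
Completing squares therefore gives
\[
\re E=-\frac{at^2}2+\frac{bs^2}2+\frac{|w|^2}{4\ell r^2}
-\frac{\ell-A}2\Big(t-\frac\xi{\ell-A}\Big)^2
-\frac{B-\ell}2\Big(s+\frac\eta{B-\ell}\Big)^2.
\]
On $|w|=rR$ the third term equals $K/2$, and \eqref{G1} yields \eqref{P1}. We also
have
\[
\re E=\frac{t^2}2-\frac\ell2\Big(t-\frac\xi\ell\Big)^2+\frac{|w|^2}{4\ell}
+\frac{\ell-1}2s^2-s\eta.
\]
On $|w|=R$ the third term equals $K/2$, while $\Lambda|\im(w/R)|=y|\eta|$ and
$-s\eta-y|\eta|\le R(|s|-y)_+$. As $\ell>1$, the bound \eqref{G1} yields \eqref{P2}.

For \eqref{P3} take $w=\rho Re^{i\beta}$, $|\beta|\le\pi$, and let
$x'\in\{0,x_K\}$. The integral of $|e^{E(t,w)}|$ over a half-line on which
$t\re w\le0$ is at most $Ce^{|w|^2/(4\ell)}=Ce^{\rho^2K/2}$. Evaluating the Gaussian
integral over the full line, we obtain
\begin{multline*}
\int_0^\infty e^{-itx'+E(t,w)}dt\\
=1_{\{|\beta|<\pi/2\}}\,2\pi g_{\ell-1}(x')
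\exp\Big(\frac K2e^{2i\beta}-\frac{iwx'}{\ell-1}\Big)+O(e^{\rho^2K/2}).
\end{multline*}
By \eqref{N} and Taylor's formula,
\[
G(\rho e^{i\beta})=G(\rho)\exp\big(-iK\beta+O(|\beta|+\Lambda\beta^2)\big).
\]
It follows that, up to an error $O(e^{-cK})$, the ratio
$G(\rho)^{-1}\int_0^\infty e^{-itx'}\Phi(t)dt$ equals
\[
g_{\ell-1}(x')\int_{-\pi/2}^{\pi/2}
\exp\Big(\frac K2(e^{2i\beta}-1-2i\beta)-\frac{i\rho Rx'}{\ell-1}e^{i\beta}
+O(|\beta|+\Lambda\beta^2)\Big)d\beta.
\]
The first term in the exponent is $-K\beta^2+O(K|\beta|^3)$, and its real part is
$-K\sin^2\beta\le-4K\beta^2/\pi^2$. The number $\rho Rx'/(\ell-1)$ is $0$ or $\pi/2$.
Since $\Lambda=o(K)$, we may rescale $\beta$ by $\sqrt K$ and use dominated
convergence. The last display is asymptotic to $(2(\ell-1)K)^{-1/2}$ for $x'=0$, and
to $-i$ times this for $x'=x_K$. Thus
\[
I\sim I'\sim(2(\ell-1)K)^{-1/2}G(\rho),
\]
and \eqref{P3} follows from \eqref{G2}.
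\end{proof}

The next lemma is where the lower bound uses the Poisson number of jumps. It shows
that nothing is gained, at our level of precision, by looking beyond the strip
$|s|\le y$.

\begin{lem}\label{chi}
Let $P_0=(0,1,\lambda_+,g_b)$. Let $P_1\in\mathcal P$ have Brownian variance at least
$1-1/K$, and suppose that for some $\varepsilon>0$ and all $z$,
\begin{equation}\label{close}
|\Psi_{P_1}(z)-\Psi_{P_0}(z)|\le C\varepsilon(1+|t|)^3e^{C|s|}M(z).
\end{equation}
Then for large $K$ the densities $q_0,q_1$ of $X_1$ under $P_0,P_1$ satisfy
\[
\int\frac{(q_1-q_0)^2}{q_0}\le\varepsilon^2e^{O(\sqrt K)}.
\]
\end{lem}

\begin{proof}
For $v\in\mathbb R$ put $s_0=\sqrt{\log(e+|v|)/(2b)}$ and
$j=1+\lfloor|v|/(2bs_0)\rfloor$. The event of exactly $j$ jumps gives
\[
q_0(v)\ge e^{-\lambda_+}\frac{\lambda_+^j}{j!}\,g_{1+jb}(v).
\]
Here $v^2/(2jb)\le|v|s_0$. Since $\log j\le2bs_0^2+C$, we also have
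$\log j!\le j\log j\le|v|s_0+C(1+|v|)$. Hence, for some constant $C_0>0$,
\begin{equation}\label{q0}
q_0(v)\ge\exp\big(-2|v|s_0-C_0(1+|v|)\big).
\end{equation}

For both $P=P_0$ and $P=P_1$,
\[
\re\Psi_P(z)\le-(1-1/K)t^2/2+Ce^{bs^2/2}.
\]
Let $s\ge0$ and shift the Fourier inversion integral for $q_1(v)-q_0(v)$ to the line
$\im z=-s\operatorname{sign}v$. Use \eqref{close}, the inequality
$|e^{z_1}-e^{z_2}|\le|z_1-z_2|\max(|e^{z_1}|,|e^{z_2}|)$, and
\[
\int(1+|t|)^3e^{t^2/(2K)-(|t|-R)_+^2/2}\,dt\le CK^2.
\]
The result is
\begin{equation}\label{q1}
|q_1(v)-q_0(v)|\le CK^2\varepsilon\exp\big(-s|v|+R(s-y)_++Ce^{bs^2/2}\big).
\end{equation}
Choose $s=s_0+C_0+1$. Then $e^{bs^2/2}\le Ce^{bs_0^2}=C(e+|v|)^{1/2}$. Furthermore,
\[
R(s_0-y)_+\le\frac Ry(s_0^2-y^2)_+
=\frac R{2by}\log_+\frac{e+|v|}{\sqrt K}\le\frac Cy(e+|v|).
\]
Since $y\to\infty$, inequalities \eqref{q0} and \eqref{q1} give
\[
\frac{(q_1(v)-q_0(v))^2}{q_0(v)}\le\varepsilon^2e^{C\sqrt K-|v|}
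\]
for all $v$ and all large $K$. Integration completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{unknown}]
Fix $\delta>0$. By continuity, for large $n$ we can choose $K\sim(\log n)/(2\tau)$
such that the number $\varepsilon$ of Lemma \ref{extremal} equals
$n^{-1/2}e^{-\delta\Lambda}$. Let $\Phi$ be the function of that lemma and put
$\Phi_0(z)=\int_0^z\Phi$.

The function $\Phi_0$ is even. For $t\ge0$ we have
$\Phi_0(z)-I=-\int_t^\infty\Phi(\xi+is)d\xi$. Thus $\Phi_0-I$ satisfies \eqref{P1} up
to a constant factor. Integrating \eqref{P2} along the segment from $0$ to $z$ gives
$|\Phi_0(z)|\le C\varepsilon e^{\delta\Lambda}|z|M(z)$.

Choose a function $\Delta$ and a polynomial $Q$ according to the quantity to be
estimated:
\[
\begin{array}{c|cccc}
T&f(x)&\lambda&\gamma&\sigma^2\\ \hline
\Delta(z)&ie^{iz(x-x_K)}\Phi(z)&\Phi_0(z)&iz\Phi_0(z)&z^2\Phi_0(z)/2\\
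Q(z)&0&I&izI&z^2I/2
\end{array}
\]
In each case $\Delta(0)=0$. Put $\phi=e^{-2\delta\Lambda}(\Delta-Q)$, so that
$\phi(-t)=\overline{\phi(t)}$ on $\mathbb R$. The last term in the exponent of
\eqref{P1} absorbs a factor $e^{C|z|}$ at the cost of $e^{O(\sqrt K)}$. Hence
\begin{equation}\label{small}
|\phi(z)|\le e^{-\delta\Lambda+O(\sqrt K)}e^{-at^2/2+bs^2/2}
=o(1)\,e^{-at^2/2+bs^2/2},
\end{equation}
uniformly in $z$. Let $d$ be the inverse Fourier transform of $\phi$, which is real.
Shifting the inversion integral for $d(v)$ to $\im z=-v/b$ shows that
$|d(v)|\le o(1)g_b(v)$, uniformly in $v$.

For large $n$, therefore, $\lambda_+g_b+d$ is positive. Write it as $\lambda_1f_1$,
where $\lambda_1=\lambda_++\phi(0)$ and $f_1$ is a probability density. By
\eqref{small} and $L>1$, we have $f_1\in\mathcal F$. It follows that
\[
\Psi_{P_0}+e^{-2\delta\Lambda}\Delta=\Psi_{P_1}
\]
for a parameter $P_1$ with jump density $f_1$. In the four cases we have,
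respectively,
\begin{align*}
f_1(x)&=g_b(x)+e^{-2\delta\Lambda}I'/(\pi\lambda_+),&
\lambda_1&=\lambda_+-e^{-2\delta\Lambda}I,\\
\gamma_1&=e^{-2\delta\Lambda}I,&
\sigma_1^2&=1-e^{-2\delta\Lambda}I.
\end{align*}
The scalar parameters that are not being estimated are the same as in $P_0$. By
\eqref{P3}, $0<e^{-2\delta\Lambda}I\le n^{-\theta/2}$. So for large $n$ we have
$P_1\in\mathcal P$ and $\sigma_1^2\ge1-1/K$. Again by \eqref{P3},
\[
|T(P_1)-T(P_0)|\ge c\,n^{-\theta/2}e^{-(U(\rho)+5\delta)\Lambda}.
\]

Inequality \eqref{P2} and the corresponding bound on $\Phi_0$ imply \eqref{close}. By
Lemma \ref{chi},
\[
n\int\frac{(q_1-q_0)^2}{q_0}\le e^{-2\delta\Lambda+O(\sqrt K)}\to0.
\]
The total variation distance between the laws of the sample under $P_0$ and $P_1$
therefore tends to zero. Le Cam's two-point bound \citep[Chapter~2]{tsy} states that
the maximal mean square error over two hypotheses is at least $(T(P_1)-T(P_0))^2/8$
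times one minus this distance. The minimax risk is thus at least
$c\,n^{-\theta}e^{-2(U(\rho)+5\delta)\Lambda}$ for large $n$. Since $\delta$ is
arbitrary, \eqref{convert} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{deconv}]
The subtraction formula for $\tanh$ gives $\artanh u-\artanh(1/\ell)=\artanh(\mu u)$.
Hence $\theta$ and $\theta_1$ are the values of $\artanh(\mu v)/\artanh v$ at $v=u$
and $v=u_1$. The numerator and denominator vanish at zero. The ratio of their
derivatives is $\mu(1-v^2)/(1-\mu^2v^2)$, which decreases strictly because $\mu<1$.
So the ratio itself decreases strictly, and $u_1<u$ gives $\theta_1>\theta$.

To construct the estimator, let
\[
\hat\phi(z)=p^{-1}\big(\phi_{emp}(z)e^{z^2/2}-1+p\big),
\]
which is unbiased for $\phi_f(z)$. Write $\|\cdot\|_2$ for the $L^2$ norm of a random
variable. In the present model $\ex[e^{-2sX_1}]\le Le^{2Bs^2}$, and therefore
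\[
\|\hat\phi(z)-\phi_f(z)\|_2\le Cn^{-1/2}e^{t^2/2+(1+2b)s^2/2}.
\]
Now take $k=2Bu_1/(1-u_1)$ and $\kappa=1/(1+k)$. Substituting
$A=2Bu_1^2/(1+u_1^2)$ in \eqref{m}, we find
\[
m(a)=u_1m(b),\qquad m(1+2b)=m(a)+m(b),\qquad a_\kappa=\mu u_1b_\kappa.
\]
Put $\omega=(a_\kappa+b_\kappa)/2$, $S_0=(m(b)-m(a))/2$ and $S_1=(m(b)+m(a))/2$. Then
$S_0<\omega<S_1$ and
\[
\frac\omega{S_0}=\frac{1+\mu u_1}{1-\mu u_1},\qquad
\frac{S_1}{S_0}=\frac{1+u_1}{1-u_1}.
\]
Let $F(z)=e^{\omega z^2/2}\phi_f^\kappa(z)$ and
$\hat F(z)=e^{\omega z^2/2}\hat\phi^\kappa(z)$. By \eqref{smooth}, \eqref{gauss} and
Minkowski's inequality,
\[
|F(z)|\le Le^{S_0|z|^2/2},\qquad
\|\hat F(z)-F(z)\|_2\le Cn^{-1/2}e^{S_1|z|^2/2}.
\]
Cauchy's formula shows that the Taylor coefficients at zero satisfy
\[
|F_j|\le L(eS_0/j)^{j/2},\qquad\|\hat F_j-F_j\|_2\le Cn^{-1/2}(eS_1/j)^{j/2},
\]
where the powers are read as $1$ for $j=0$. With
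$j_n=\lfloor\log n/\log(S_1/S_0)\rfloor$ define
\[
\tilde f_n(x)=\frac{e^{\kappa x^2/2}}{2\pi}\,
\re\int e^{-itx-\omega t^2/2}\sum_{j\le j_n}\hat F_jt^j\,dt.
\]
By \eqref{invert}, the same expression with $F(t)$ in place of the sum equals $f(x)$.
Since $\int|t|^je^{-\omega t^2/2}dt\le C(j/(e\omega))^{j/2}$, we conclude that
\begin{align*}
\|\tilde f_n(x)-f(x)\|_2
&\le Cn^{-1/2}\sum_{j\le j_n}(S_1/\omega)^{j/2}+C\sum_{j>j_n}(S_0/\omega)^{j/2}\\
&\le C(S_0/\omega)^{j_n/2}\le Cn^{-\theta_1/2},
\end{align*}
uniformly over $f\in\mathcal F$.
\end{proof}

\end{document}
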